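# Lower Bounds on the Gap Left by the Path Inequalities and Some Related Classes

Claude

*Autonomous unpublished manuscript*

**Abstract:** The path, wheelbarrow and bicycle inequalities of Cornuéjols, Fonlupt and Naddef close the gap of the standard 4/3 example for the Traveling Salesman Problem. We construct series-parallel graphs on which these inequalities, together with all cutset, comb, clique tree and bipartition inequalities, leave a gap tending to 6/5. This remains true when the edge variables are required to be integral, and for integral points on series-parallel graphs the constant 6/5 is exact. When only the comb inequalities are added to the cutset inequalities, the gap of the linear relaxation is at least 16/13. The two lower bounds for the linear relaxations also hold for the metric problem with degree equations.

## 1. Introduction

Let $G=(N,E)$ be a connected graph with nonnegative edge lengths $l(e)$. A *tour* is a closed walk that visits every node. We identify it with the vector $x\in\mathbb R^E$ that counts the traversals of each edge, so its length is $lx=\sum_e l(e)x_e$. The convex hull of the tours is denoted by $GTSP(G)$.

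For $S\subseteq N$, let $G(S)$ be the subgraph induced by $S$, let $\gamma(S)$ be its edge set, and let $\delta(S)$ be the *cutset* of edges leaving $S$. For disjoint $S,S'$, let $(S,S')$ be the set of edges between them. We write $x(U)=\sum_{e\in U}x_e$ and $\sigma(S)=x(\delta(S))-2$. Every tour satisfies

$$x\ge 0,\qquad \sigma(S)\ge 0\quad\text{for all }\emptyset\ne S\subsetneq N. \tag{1.1}$$

The *gap* of a relaxation is the supremum, over graphs and lengths, of the ratio between the length of a shortest tour and the optimum of the relaxation.

Two nodes joined by three long paths show that the gap of (1.1) is at least 4/3. Cornuéjols, Fonlupt and Naddef [5] introduced the path, wheelbarrow and bicycle inequalities, which generalize the comb inequalities of Grötschel and Padberg [8]. A single path inequality gives the exact optimum on that example. We ask how large the gap can be after all these inequalities have been added.

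The closest earlier work is by Goemans [7]. He proved that comb, clique tree and path inequalities raise the optimum of (1.1) by factors of at most 10/9, 8/7 and 4/3 respectively. Dividing 4/3 by these factors gives a gap of at least 6/5 for combs and at least 7/6 for clique trees, but it gives nothing for path inequalities. These are the best earlier bounds that we know for these relaxations. A bound of a different kind, 1.0088 for all formulations of size $2^{o(|N|)}$, is due to Pelleriti and Pokutta [14].

The question also has an integer version. Monma, Munson and Pulleyblank [11] showed that the gap of (1.1) with integral variables is 4/3. According to Carr and Simonetti [3], Naddef conjectured that the three classes of [5], with integrality of the edge variables, suffice to formulate the problem. They showed that this would imply NP = coNP. Walter [15] observed that no such program can have exactly the tours as its solutions. His extra solution lies in $GTSP(G)$, however, so it does not affect optimal values.

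In Section 2 we describe a class of *handle–tooth inequalities* that contains the comb, path, wheelbarrow, bicycle, clique tree and bipartition inequalities. We also give a way to certify that a point satisfies the whole class.

Section 3 contains the main examples, which are series-parallel. An integral point satisfying (1.1) and every handle–tooth inequality can be shorter than every tour by a factor arbitrarily close to 6/5. In particular, Naddef's program can have the wrong optimal value, and no complexity assumption is needed for this. A half-integral variant raises the lower bound for combs from 6/5 to 16/13.

In Section 4 we prove that 6/5 is the exact gap for integral points on series-parallel graphs.

In Section 5 we transfer the bounds 6/5 and 16/13 to the linear relaxations of the classical metric problem, which include the equations $x(\delta(v))=2$.

## 2. Handle–Tooth Inequalities

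A set $H$ *splits* a set $T$ if both $T\cap H$ and $T-H$ are nonempty. A *handle–tooth configuration* consists of the following.

(2.1) Sets $H_1,\dots,H_h\subset N$, called handles, with weights $\alpha_j>0$.

(2.2) For each $j$, a family $\mathcal T_j$ of $k_j$ pairwise disjoint sets, called teeth, each split by $H_j$, where $k_j\ge3$ is odd. A tooth may belong to several families.

(2.3) For each tooth $T$, a weight $\beta_T\ge 0$ such that every partition $P$ of $T$ satisfies
$$\sum\{\alpha_j:\ T\in\mathcal T_j\text{ and }H_j\text{ splits no block of }P\}\le\beta_T(|P|-1).$$

The associated *handle–tooth inequality* is

$$\sum_j\alpha_j\,x(\delta(H_j))+\sum_T\beta_T\,\sigma(T)\ \ge\ \sum_j\alpha_j(k_j+1). \tag{2.4}$$

No adjacency or connectivity conditions are imposed. The class is in the spirit of the binested inequalities of Naddef [12] and the generalized domino-parity inequalities of Cook, Espinoza and Goycoolea [4], and we claim no novelty for it. A *comb inequality* is the case of one handle with all weights equal to 1.

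**Proposition 2.1** Path, wheelbarrow, bicycle, clique tree and bipartition inequalities are handle–tooth inequalities.

**Proof:** A path configuration [5] partitions $N$ into sets $A$, $Z$ and $B^i_j$, for $i=1,\dots,k$ and $j=1,\dots,n_i$, where $k\ge3$ is odd and $n_i\ge2$. Each set induces a connected graph, and consecutive sets in each sequence $A=B^i_0,B^i_1,\dots,B^i_{n_i+1}=Z$ are adjacent. Wheelbarrows have $Z=\emptyset$ and bicycles have $A=Z=\emptyset$, with other adjacency requirements.

Put $\lambda_i=1/(n_i-1)$. In all three cases the inequality is $\sum f_ex_e\ge k+1+2\sum\lambda_i$, where $f_e$ equals

- $1$ on $(A,Z)$, and $0$ inside a set of the partition;
- $|j-p|\lambda_i$ on the other sets $(B^i_j,B^i_p)$;
- $\max\{p\lambda_r-(j-2)\lambda_i,\ j\lambda_i-(p-2)\lambda_r\}$ on $(B^i_j,B^r_p)$, for $i\ne r$, $1\le j\le n_i$ and $1\le p\le n_r$.

Let $T_i=B^i_1\cup\dots\cup B^i_{n_i}$. Define $\pi$ to be $0$ on $A$, $1$ on $Z$, and $(j-1)\lambda_i$ on $B^i_j$ for $1\le j\le n_i$. Each case above gives
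$$f_{uv}=|\pi(u)-\pi(v)|+\sum\{\lambda_i: uv\in\delta(T_i)\}.$$
Let $0=\theta_0<\dots<\theta_h=1$ be the values of $\pi$. We obtain (2.4) by taking $H_j=\{v:\pi(v)<\theta_j\}$, $\alpha_j=\theta_j-\theta_{j-1}$, $\mathcal T_j=\{T_1,\dots,T_k\}$ and $\beta_{T_i}=\lambda_i$.

The distinct sets $H_j\cap T_i$ form a chain of nonempty proper subsets of $T_i$, and each arises from handles of total weight $\lambda_i$. At most $|P|-1$ members of such a chain are unions of blocks of $P$. So (2.3) holds.

In a bipartition inequality [1], the handles are pairwise disjoint, and so are the teeth. Each handle meets an odd number of teeth, at least three, and contains none of them. In cutset form the inequality is (2.4) with all $\alpha_j=1$. A tooth has weight $d/(d-1)$ if it is covered by the $d$ handles that it meets, and weight 1 otherwise. Suppose that $q$ of these $d$ handles split no block of $P$. Then $|P|\ge q+1$, unless the tooth is covered and $q=d$, in which case $|P|\ge d$. So (2.3) holds. Clique tree inequalities [9] are a special case. ■

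Let $x$ satisfy (1.1), and let $\mathcal H$ be a family of node sets. Suppose that every nonempty $T\subseteq N$ is given a random partition $P_T$, with $P_N=\{N\}$. Put
$$r(H,T)=2\Pr(H\text{ splits no block of }P_T).$$
These partitions form a *certificate* for $x$ and $\mathcal H$ if the following two conditions hold.

(2.5) $2(\mathbb E|P_T|-1)\le\sigma(T)$ for every $T\ne N$.

(2.6) $x(\delta(H))+\sum_{i=1}^k r(H,T_i)\ge2\lceil k/2\rceil$ whenever $H\in\mathcal H$ splits each of the pairwise disjoint sets $T_1,\dots,T_k$.

**Lemma 2.2** If (2.5) holds, and (2.6) holds for all odd $k\ge3$, then $x$ satisfies every handle–tooth inequality whose handles belong to $\mathcal H$.

**Proof:** Apply (2.3) to $P_T$, take expectations and use (2.5). This gives
$$\sum_{j:\,T\in\mathcal T_j}\alpha_j\, r(H_j,T)\le\beta_T\,\sigma(T).$$
Now multiply (2.6) for $H_j$ and $\mathcal T_j$ by $\alpha_j$, and sum over $j$. ■

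**Remark 2.3** The lemma shows that (2.4) is valid for $GTSP(G)$. For a tour $x$, let $P_T$ consist of the components of its support within $T$. Then (2.5) follows from (1.1). The left side of (2.6) is an even integer, and each $T_i$ contributes at least 1 to it.

## 3. Two Families of Series-Parallel Graphs

Fix an integer $n\ge2$.

(3.1) A *ring of width* $w$ between nodes $s$ and $t$ consists of two internally disjoint paths from $s$ to $t$, called its *halves*. Each half has $wn$ edges of length $1/n$.

(3.2) A *strand* with ends $a$ and $b$ consists of a ring of width 1 between new nodes $s,t$, together with two edges $as$ and $tb$ of length 1. These two edges are called *links*.

(3.3) A *necklace* has nodes $h_0,\dots,h_n$, called *hubs*. A *bead* joins $h_{i-1}$ to $h_i$ for each $i=1,\dots,n$. A ring of width $n$, called the *clasp*, joins $h_n$ to $h_0$. The beads and the clasp are the *segments* of the necklace.

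In the necklace $G_n$, each bead consists of two strands in parallel. In the necklace $G'_n$, each bead consists of one strand in parallel with an edge of length 1, called a *chord*. Both graphs are series-parallel. Pairs of long parallel paths are used in a related way in the $k$-donut examples of Boyd and Sebő [2].

```
      s ==ring== t                 s ==ring== t
     /            \               /            \
    a              b             a ------------ b
     \            /                   chord
      s'==ring== t'
```
*Figure 1. A bead of $G_n$ and a bead of $G'_n$.*

Let $x^*$ be the all-ones vector on $G_n$. On $G'_n$, let $x'$ equal $1/2$ on the chords and 1 elsewhere. In both cases the edges of value 1 form a 2-edge-connected spanning subgraph, so (1.1) holds. Moreover,
$$lx^*=8n+2n=10n,\qquad lx'=\tfrac92n+2n=\tfrac{13}2n.$$

**Lemma 3.1** Every tour of $G_n$ has length at least $12n-6$. Every tour of $G'_n$ has length at least $8n-4$.

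**Proof:** Fix a tour, and consider a piece of the graph that is attached to the rest only at two ends. Within the piece, the degrees of the tour at the two ends have the same parity. Call the piece odd or even accordingly. Pieces in series have equal parities, and parities add in parallel. In particular, all segments have the same parity.

An odd half of a ring of width $w$ costs at least $w$. In an even half at most one edge is unused, so the cost is at least $2w-2/n\ge w$. Thus a ring costs at least $2w$, and an odd ring costs at least $3w-2/n$.

It follows that an odd strand costs at least $5-2/n$. An even strand costs at least 4, because one of its links must be used. It costs at least 6 if both links are used.

Call a bead *open* if the tour does not connect its two hubs within the bead. At most one bead is open, since the tour is connected. Adding the costs of the two parallel pieces of a bead gives the following lower bounds.

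| | odd | even, not open | even, open |
|---|---|---|---|
| bead of $G_n$ | $9-2/n$ | $10-4/n$ | $8$ |
| bead of $G'_n$ | $5-2/n$ | $6-2/n$ | $4$ |

If the segments of $G_n$ are odd, the tour costs at least $(9n-2)+(3n-2/n)$. If they are even, it costs at least $(10n-4)-2+2n$. For $G'_n$ the corresponding bounds are $(5n-2)+(3n-2/n)$ and $(6n-2)-2+2n$. ■

We now build a certificate for $x^*$. Let $G=G_n$ and fix $T\subseteq N$. Call a strand *joined* if $T$ contains all the nodes of at least one half of its ring. If a link $e$ is a bridge of $G(T)$, set
$$\omega_T(e)=\begin{cases}1/2&\text{if both strands in the bead of $e$ are joined,}\\ 1&\text{otherwise.}\end{cases}$$
Set $\omega_T(e)=0$ for all other edges.

**Lemma 3.2** If $K\ne N$ is the node set of a component of $G(T)$, then $\omega_T(\gamma(K))\le|\delta(K)|-2$.

**Proof:** If $K$ contains no hub, then $\gamma(K)$ contains no link, and the claim follows from (1.1). So assume that $K$ contains a hub.

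The *surplus* of a strand or segment is the number of its edges in $\delta(K)$, minus the weight of its links in $\gamma(K)$. We must show that the surpluses of the segments sum to at least 2.

A strand that is not joined has surplus at least the number of its ends in $K$. Indeed, let its end $a$ lie in $K$. If $s\notin K$, then $as\in\delta(K)$. If $s\in K$, then walking from $s$ along each half we meet an edge that leaves $K$. This gives two edges of $\delta(K)$, against a weight of at most 1 on $as$. The edges found in the same way from $b$ are different, because they leave $K$ in the opposite direction.

A joined strand with both ends in $K$ has surplus at least $-2$. A joined strand with $a\in K$ and $b\notin K$ has $tb\in\delta(K)$, so its surplus is at least $1-\omega_T(as)$.

These observations give three facts about segments.

(a) A segment with no hub in $K$ has nonnegative surplus.

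(b) A segment with exactly one hub in $K$ has surplus at least 1. This is clear for the clasp. If both strands of a bead are joined, each contributes at least $1/2$. Otherwise one contributes at least 1 and the other at least 0.

(c) A segment with both hubs in $K$ has nonnegative surplus. This is clear for the clasp. If both strands of a bead are joined, its links lie on a circuit of $G(T)$ and have weight zero. Otherwise one strand contributes at least 2 and the other at least $-2$.

If $K$ misses a hub, at least two segments are of type (b), and we are done. So suppose that $K$ contains every hub. By (c), it suffices to find one segment with surplus at least 2. The clasp is such a segment unless it is contained in $K$. A bead with no joined strand is also such a segment.

In the remaining case, every joined strand has its links on a circuit of $G(T)$ that goes around the necklace. These links have weight zero, so all strands have nonnegative surplus. Since $K\neq N$, the ring of some strand has a node outside $K$. If that strand is joined, its ring has at least two edges in $\delta(K)$. If it is not joined, its surplus is at least 2 as shown above. In either case its bead has surplus at least 2. ■

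**Theorem 3.3** The integral vector $x^*$ satisfies (1.1) and every handle–tooth inequality. Hence this system has gap at least $6/5$ on series-parallel graphs, with or without integrality of the variables.

**Proof:** For each $T$, delete each edge $e$ of $G(T)$ independently with probability $\omega_T(e)/2$. Let $P_T$ be the partition into the resulting components. Since $G$ has no bridge, $P_N=\{N\}$.

Only bridges are deleted, and each deletion adds one component. If $T\ne N$ and $G(T)$ has components $K_1,\dots,K_c$, then Lemma 3.2 gives
$$2\,\mathbb E|P_T|=2c+\omega_T(\gamma(T))\le\sum_{j=1}^c|\delta(K_j)|=|\delta(T)|.$$
This proves (2.5).

To prove (2.6), let $H$ be any set that splits the pairwise disjoint sets $T_1,\dots,T_k$. Put
$$c_i=|\delta(H)\cap\gamma(T_i)|,\qquad v_i=c_i+r(H,T_i).$$
The left side of (2.6) equals $z+\sum v_i$, where $z$ counts the edges of $\delta(H)$ that lie in no $\gamma(T_i)$.

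If $c_i=0$, then $r(H,T_i)=2$. Thus $v_i\ge2$ unless $c_i=1$. If $c_i=1$, the unique crossing edge $e_i$ is a bridge of $G(T_i)$, and $H$ splits no block once $e_i$ is deleted. Hence $v_i\ge1+\omega_{T_i}(e_i)$. In all cases $v_i\ge1$, which settles even $k$.

Let $k$ be odd, and suppose that $z+\sum v_i<k+1$. Then $z=0$ and every $c_i$ equals 1, so $\delta(H)=\{e_1,\dots,e_k\}$. Furthermore, at most one $e_i$ is a link, and such a link has weight $1/2$.

Every ring meets $\delta(H)$ in an even number of edges. Since $k$ is odd, exactly one $e_i$ is a link, say $e_1$. Both strands of its bead are therefore joined with respect to $T_1$. Choose in each strand a half contained in $T_1$. With the four links of the bead, these halves form a circuit.

The two halves have no edge in $\delta(H)$, because $e_1$ is the only such edge in $\gamma(T_1)$. The other three links are not in $\delta(H)$ either. So a circuit meets a cutset in exactly one edge, which is impossible.

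We have thus obtained a certificate for the family of all node sets, and Lemma 2.2 applies. By Lemma 3.1 the gap is at least $(12n-6)/(10n)$ for every $n$. ■

**Remark 3.4** The point $x^*$ also satisfies the remaining class of facets of $GTSP(G)$ given in [5], the hypohamiltonian inequalities. Such an inequality comes from a partition into $p$ sets and a nonhamiltonian graph $F$ on these sets. An edge between two sets has coefficient 1 if they are adjacent in $F$ and 2 otherwise, and the right side is $p+1$. Shrinking the sets turns $x^*$ into a 2-edge-connected multigraph. A violation would force this multigraph to be a Hamilton cycle of $F$.

**Theorem 3.5** For every node set $H$ there is a certificate for $x'$ and $\{H\}$. Hence (1.1) together with all comb inequalities has gap at least $16/13$ on series-parallel graphs.

**Proof:** If $H$ splits $T\ne N$, let $P_T=\{T\cap H,\,T-H\}$ with probability $\min\{1,\sigma(T)/2\}$. In all other cases let $P_T=\{T\}$. Then (2.5) holds. If some $T_i$ in (2.6) equals $N$, then $k=1$ and (2.6) follows from (1.1).

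Now let $H$ split $T\ne N$. Put $X=T\cap H$, $Y=T-H$ and $W=N-T$, and let $D$ be the set of edges joining two of these three parts. Define
$$v(T)=x'(X,Y)+r(H,T)=\min\{x'(X,Y)+2,\ x'(D)-2\}.$$
Summing (1.1) over the three parts gives $x'(D)\ge3$, so $v(T)\ge1$.

We claim that $x'(D)\ge4$, and hence $v(T)\ge2$, if $(X,Y)$ contains an even number of ring edges. Every cutset contains an even number of ring edges, so $(X,W)$ and $(Y,W)$ then do as well. Suppose that one of these three numbers is positive. Then the edges between the corresponding two parts have value at least 2, and the cutset of the third part adds at least 2.

We may therefore assume that every ring, including the clasp, lies within one part. There are three cases.

- *The hubs meet all three parts.* At least three beads have their hubs in different parts. Each contributes its chord and a link, so $x'(D)\ge9/2$.
- *The hubs meet exactly two parts.* The third part contains the ring of some strand, whose two links contribute 2. At least two beads have their hubs in different parts, and their chords contribute 1. One of these beads does not contain that strand, so it contributes a further link.
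- *The hubs lie in one part.* Each of the other two parts contains the ring of a strand, so $D$ contains four links.

This proves the claim.

The left side of (2.6) is at least $\sum v(T_i)\ge k$, and it is at least $k+1$ if the claim applies to some $T_i$. Otherwise each $\gamma(T_i)$ contains an odd number of ring edges of $\delta(H)$. For odd $k$, some ring edge of $\delta(H)$ then lies in no $\gamma(T_i)$, and it supplies the missing unit. So (2.6) holds.

By Lemmas 2.2 and 3.1, the gap is at least $(16n-8)/(13n)$ for every $n$. ■

## 4. Integral Points in Series-Parallel Graphs

For integral points, no series-parallel example does better than $G_n$. Only the *2-regular* path inequalities, those with all $n_i=2$, are needed to see this. Such an inequality is the comb inequality with handle $A\cup\bigcup_iB^i_1$ and teeth $B_1^i\cup B_2^i$.

**Theorem 4.1** Let $G$ be series-parallel. If an integral vector $x$ satisfies (1.1) and the 2-regular path inequalities of $G$, then $\frac65x\in GTSP(G)$.

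Let $L$ be the multigraph with $x_e$ copies of each edge $e$. It is 2-edge-connected and has no $K_4$ minor. An edge set is *even* if every node has even degree in it.

We recall some standard facts. Two edges of $L$ are *in series* if they are equal or form a cutset. This is an equivalence relation, and every circuit is a union of classes. Removing a class of $p$ edges leaves $p$ bridgeless components, which the class joins in a cyclic order. Call an edge *long* if its class has at least three edges, and *short* otherwise.

**Lemma 4.2** Some even edge set $C$ of $L$ contains all the long edges.

**Proof:** We first show that no cutset consists of an odd number of long edges. Suppose that $D$ is a smallest such cutset, and let $k=|D|\ge3$. No nonempty proper subset of $D$ is a cutset, since it or its complement in $D$ would be a smaller odd one. In particular, the edges of $D$ lie in different classes.

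Fix $e\in D$ and remove its class. Let $R_e$ be a component that contains an edge of $D$. The edges of $D$ in $R_e$ form a cutset of $R_e$. Either alone or together with $e$, they form a cutset of $L$. By minimality, $R_e$ contains all of $D-e$. Since $R_e$ is bridgeless, it contains the whole class of each $f\in D-e$.

Let $T_e$ be the set of nodes outside $R_e$, so that $\sigma(T_e)=0$. For $f\in D-e$, the edges with an end in $T_f$ form a connected graph. This graph contains the class of $f$, which lies in $R_e$. It avoids the class of $e$, which lies in $R_f$. Hence it lies in $R_e$. Thus the sets $T_e$ are pairwise disjoint, and no edge of $L$ joins two of them.

Since $e$ is long, its class has an edge $e'$ with both ends in $T_e$. Replacing each $e$ by $e'$ gives another smallest odd cutset of long edges, say $\delta(H)$. By minimality, both its shores are connected.

Deleting $e'$ divides $T_e$ into the connected sets $T_e\cap H$ and $T_e-H$. Each is attached to the rest of its own shore by exactly one edge. Therefore $A=H-\bigcup T_e$ and $Z=(N-H)-\bigcup T_e$ are nonempty and connected, and we have a 2-regular path configuration of $G$. Its inequality reads $k\ge k+1$, a contradiction.

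Now let $U$ be the set of nodes incident with an odd number of long edges. By what we have shown, each component of the spanning subgraph of short edges contains an even number of nodes of $U$. Pair these nodes within each component and join each pair by a path of short edges. The symmetric difference of these paths, together with the long edges, is the required set $C$. ■

**Lemma 4.3** Let $F$ be a 3-edge-connected multigraph with no $K_4$ minor, possibly with only one node. There is a random even edge set $Y$ that connects all nodes of $F$ and contains each edge with probability exactly $2/3$.

**Proof:** We use induction on the number of edges, the case of no edges being trivial. A simple graph of minimum degree at least 3 has a $K_4$ minor [6], so $F$ has a loop or two parallel edges. A loop can be removed and then added to $Y$ with probability $2/3$. So let $e,f$ be parallel edges between distinct nodes $u,v$.

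If $F-f$ is 3-edge-connected, take a random set $Y'$ for $F-f$. When $e\in Y'$, replace $e$ by $f$ with probability $1/2$. When $e\notin Y'$, add both $e$ and $f$.

Otherwise $F$ has a cutset $\{e,f,g\}$. Identify $u$ with $v$, delete $e$ and $f$, and take a random set $Y'$ for the resulting multigraph. Viewed in $F$, the set $Y'$ has odd degree at $u$ and $v$ exactly when $g\in Y'$. When $g\in Y'$, add one of $e,f$, chosen uniformly. When $g\notin Y'$, add both.

In both constructions the result is even and connects all nodes. Each of $e,f$ occurs with probability $\frac23\cdot\frac12+\frac13=\frac23$. ■

**Proof of Theorem 4.1:** Form $L^*$ by contracting all but one representative edge of each class of $L$. The cutsets of $L^*$ are the cutsets of $L$ that consist of representatives, so $L^*$ is 3-edge-connected.

Replacing each edge by its representative, modulo 2, turns a cutset of $L$ into a cutset of $L^*$. Hence the classes represented in an even set of $L^*$ together form an even set of $L$.

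We construct two random tours of $L$. The first omits some edges instead of doubling them, as in the method of Mömke and Svensson [10]. Take $Y$ from Lemma 4.3 applied to $L^*$. Use once every edge whose class is represented in $Y$. In each other class, omit one uniformly chosen edge and use the rest twice.

All degrees are even. The result is also connected, because a nonempty cutset of omitted edges would give a nonempty cutset of $L^*$ that misses $Y$. An edge in a class of size $p$ has expected multiplicity
$$\frac23+\frac23\cdot\frac{p-1}{p}.$$
This is at most 1 for short edges and at most $4/3$ for long edges.

For the second tour, use each edge of the set $C$ of Lemma 4.2 once, and contract $C$. In the resulting multigraph, and in every further contraction, each class has at most two edges. As long as such a multigraph has an edge, it has a circuit with at most four edges. Indeed, after reduction to representatives it has a loop or a parallel pair by [6], and the corresponding classes form an even set.

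In such a circuit, omit one uniformly chosen edge and use the others twice. Contract the circuit and repeat until no edge remains. This produces a tour in which every long edge has multiplicity 1 and every short edge has expected multiplicity at most $3/2$.

Choose the first tour with probability $3/5$ and the second with probability $2/5$. The expected multiplicities of long and short edges are at most
$$\frac35\cdot\frac43+\frac25=\frac65\qquad\text{and}\qquad\frac35+\frac25\cdot\frac32=\frac65$$
respectively. Summing over the copies of each edge gives a point of $GTSP(G)$ that is at most $\frac65x$. Adding 2 to a coordinate of a tour gives a tour, so $GTSP(G)$ is closed upward. The theorem follows. ■

Theorems 3.3 and 4.1 together give the next result.

**Corollary 4.4** On series-parallel graphs, the integer program defined by (1.1) and the path, wheelbarrow and bicycle inequalities has gap exactly $6/5$. The gap is the same if only (1.1) and the 2-regular path inequalities are imposed, or if all handle–tooth inequalities are added.

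## 5. The Classical Traveling Salesman Problem

The classical formulation works on a complete graph and includes the equations $x(\delta(v))=2$, which $x^*$ and $x'$ violate. We restore these equations by replacing each node with a large cluster, as in node lifting [13], and spreading the edge values uniformly. The main task is to show that certificates survive this operation.

**Theorem 5.1** For complete graphs with metric lengths, the linear relaxation given by (1.1), the degree equations and all handle–tooth inequalities has gap at least $6/5$. The linear relaxation given by (1.1), the degree equations and all comb inequalities has gap at least $16/13$.

**Proof:** Let $(G,x)$ be $(G_n,x^*)$ for the first statement and $(G'_n,x')$ for the second. Fix $0<\varepsilon\le1$. Put
$$\nu=|N|,\quad \eta=\frac{\varepsilon}{\nu+4},\quad y=(1+\varepsilon)x,\quad d_v=y(\delta(v)),\quad d=\max_v d_v.$$
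Replace each node $v$ by a cluster $C_v$ of $M$ nodes, where $M$ is a large odd square. Give the value $y_{uv}/M^2$ to each edge between $C_u$ and $C_v$, where $y_{uv}=0$ if $uv\notin E$. Give the value $(2-d_v/M)/(M-1)$ to each edge inside $C_v$. The resulting vector $\hat x$ is nonnegative and satisfies the degree equations. Write $\hat\sigma(\hat S)=\hat x(\delta(\hat S))-2$.

For a set $\hat S$ of new nodes, define its *core* and its *defects* by
$$S=\{v:|\hat S\cap C_v|>M/2\},\qquad j_v=\min\{|C_v\cap\hat S|,\ |C_v-\hat S|\}.$$
Moving one node across a cutset changes the contribution of the edges between clusters by at most $d/M$. Therefore $\hat x(\delta(\hat S))\ge y(\delta(S))+\sum_v g(j_v)$, where
$$g(j)=j\left[\Big(2-\frac dM\Big)\frac{M-j}{M-1}-\frac dM\right].$$
For large $M$, the bracket is at least $2-\eta$ when $j\le\sqrt M$, and also $g(M/2)\ge2\sqrt M$. Since $g$ is concave, we obtain

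$$\hat x(\delta(\hat S))\ge y(\delta(S))+(2-\eta)\sum_v\min\{j_v,\sqrt M\}. \tag{5.1}$$

This implies (1.1) for $\hat x$. The implication is immediate if $\emptyset\ne S\ne N$ or if $\sum j_v\ge2$. In the remaining case, a nonempty proper set $\hat S$ is a single node or the complement of one, and a degree equation applies.

Now fix a handle–tooth inequality on the new nodes. For the second statement, let it be a comb inequality. Section 3 provides a certificate $(P_T)$ for $x$ and the cores of its handles.

For a nonempty set $\hat T$ with core $T$, define a random partition $Q$ as follows.

- Each block $B$ of $P_T$ gives the block $\hat T\cap\bigcup_{v\in B}C_v$. There are no such blocks if $T=\emptyset$.
- For $v\notin T$, the set $\hat T\cap C_v$ forms one block if it has more than $\sqrt M$ nodes. Otherwise it is divided into singletons.

Let $\hat P_{\hat T}$ equal $Q$ with probability $1-\eta$, and $\{\hat T\}$ otherwise. Define $\hat r$ from these partitions as in Section 2.

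We verify (2.5) for every proper subset $\hat T$. Let $s$ be the number of blocks of the second kind, so that $s\le\sum_v\min\{j_v,\sqrt M\}$. If $\emptyset\ne T\ne N$, then (5.1) gives
$$\hat\sigma(\hat T)\ge\sigma(T)+(2-\eta)s\ge2(1-\eta)(\mathbb E|P_T|+s-1).$$
If $T=\emptyset$ and $s\ge2$, it gives $\hat\sigma(\hat T)\ge(2-\eta)s-2\ge2(1-\eta)(s-1)$. In both cases the last expression equals $2(\mathbb E|\hat P_{\hat T}|-1)$. In the other cases $Q$ has one block, and (1.1) suffices.

Next we verify (2.6) for odd $k\ge3$. Let a handle $\hat H$, with core $H$ and defects $j_v$, split the pairwise disjoint sets $\hat T_1,\dots,\hat T_k$. Their cores $T_i$ are pairwise disjoint.

Call $\hat T_i$ *broken* if, for some $v$, the set $\hat T_i\cap C_v$ has more than $\sqrt M$ nodes and is split by $\hat H$. The cluster $C_v$ accounts for at most $\min\{j_v,\sqrt M\}$ broken sets. So if $b$ sets are broken, (5.1) gives
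$$\hat x(\delta(\hat H))\ge(1+\varepsilon)\,x(\delta(H))+(2-\eta)b.$$

Suppose that $\hat T_i$ is not broken. Then $\hat H$ splits none of its blocks of the second kind. For $v\in T_i$, the set $\hat T_i\cap C_v$ lies inside $\hat H$ if $v\in H$, and outside $\hat H$ otherwise. Hence $\hat r(\hat H,\hat T_i)\ge(1-\eta)\,r(H,T_i)$ if $H$ splits $T_i$, and $\hat r(\hat H,\hat T_i)\ge2(1-\eta)$ if it does not.

Let $k_0\le\nu$ be the number of unbroken sets whose cores are split by $H$, and put $q=k-k_0$. Applying (2.6) for $x$ to these $k_0$ cores, we get

$$\hat x(\delta(\hat H))+\sum_i\hat r(\hat H,\hat T_i)\ \ge\ \varepsilon\,x(\delta(H))+(1-\eta)\big(2\lceil k_0/2\rceil+2q\big). \tag{5.2}$$

If $q\ge2$, then $k_0+2q\le(\nu+4)(q-1)$. The right side of (5.2) is therefore at least $k+q-\varepsilon(q-1)\ge k+1$.

If $q\le1$, then $k_0\ge2$, so $\emptyset\ne H\ne N$ and $x(\delta(H))\ge2$. Also $2\lceil k_0/2\rceil+2q=k+1\le\nu+2$. The right side of (5.2) is therefore at least $k+1+2\varepsilon-\eta(\nu+2)\ge k+1$.

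By Lemma 2.2, $\hat x$ satisfies the chosen inequality. Since $\hat x$ does not depend on that choice, it is feasible for the relaxation.

Finally, let the distance between distinct nodes of $C_u$ and $C_v$ be $\tau$ plus the shortest path distance from $u$ to $v$ in $G$, where $\tau>0$ and possibly $u=v$. This is a metric, and in it $\hat x$ has length at most $(1+\varepsilon)lx+\tau\nu M$. Every Hamilton cycle projects to a tour of $G$ that is no longer, so the bounds of Lemma 3.1 apply to it. Letting $\tau\to0$, then $\varepsilon\to0$, and then $n\to\infty$ gives the ratios $6/5$ and $16/13$. ■

The upper bound of Section 4 uses integrality, and we do not know the exact gaps of the two linear relaxations, even on series-parallel graphs. Our certificates also use the disjointness of the teeth of each handle. We therefore make no claim for the generalized domino-parity inequalities [4], in which these teeth may overlap.
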